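\documentclass[aps,preprint,amsmath,amssymb]{revtex4-2}

\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MeanT}{\langle T \rangle}

\begin{document}

\title{Escape time of high-gain bistable neuronal populations\\ at arbitrary noise correlation time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Colored synaptic noise switches a self-excited population of neurons between two stable firing rates.
Vinci and Mattia reduced this problem to one dimension when the correlation time $\tau$ of the noise equals the relaxation time of the population, $\tau=1$.
We treat every $\tau$ in the limit of large self-coupling $s$, with the noise variance $\sigma^2/2$ proportional to $s$.
The gain can be any increasing, saturating Lipschitz function with an integrable lower tail.
For $\tau>1/2$ we obtain the mean escape time with its prefactor, a single integral from which the gain can be recovered.
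For $\tau\le1/2$ we obtain the exponent.
In this limit escape is fastest at some $\tau>1$, and the limiting curve has at most one minimum if the firing rate is a log-concave function of the input.
For the hyperbolic tangent the optimal $\tau$ has a sharp transition: it stays bounded if $\sigma^2>s$ and is of order $s$ if $\sigma^2<s$.
The previously assumed uniqueness of the minimum fails for other sigmoids, and for one analytic sigmoid the number of minima grows without bound.
The escape rate formula extends to finite asymmetric networks with dominant self-coupling.
\end{abstract}

\maketitle

Cortical circuits dwell in discrete states of activity and jump between them under the effect of fluctuations \cite{Brinkman}.
A minimal model is a population with firing rate $R$, gain function $\Phi$ and self-coupling $s$ \cite{WC}, driven by an Ornstein-Uhlenbeck (OU) current $H$:
\begin{equation}
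\dot R=\Phi(sR+H)-R,\qquad dH=-\frac{H}{\tau}\,dt+\frac{\sigma}{\sqrt\tau}\,dW .
\label{eq:model}
\end{equation}
The quantity of interest is the time $T$ needed to leave one of the two stable states, as a function of the correlation time $\tau$.

Escape under colored noise has a long history \cite{HJ}.
For additive weak noise, formal path integrals express the rate through an optimal path \cite{BM,LM}.
They become explicit for piecewise linear forces \cite{LV} and for small or large $\tau$ \cite{WKL}; see \cite{Seinen,CP} for recent developments.
A rigorous prefactor for irreversible diffusions without an explicit invariant measure was obtained by Nectoux \cite{Nectoux}.
It requires nondegenerate noise and a smooth quasipotential, and so does not apply to \eqref{eq:model}.
In related models the escape time has a minimum as a function of $\tau$, known as resonant activation \cite{DG,PH,Reimann}.

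The closest work is that of Vinci and Mattia \cite{VM}.
They observed that the total current $X=sR+H$ is a one-dimensional diffusion when $\tau=1$.
Expanding about this point, they argued that $\MeanT$ has a minimum, which lies at $\tau\ge1$ if it is assumed to be unique.
They also proposed two applications: inferring the properties of a population from its escape rate, and networks of bistable units.
This leaves open the value of $\MeanT$ at $\tau\neq1$, the number and position of its minima, and the information that it carries.

Here we answer these questions in the limit
\begin{equation}
s\to\infty\quad\text{with}\quad \beta=2s/\sigma^2\in(0,\infty)\ \text{fixed}.
\label{eq:limit}
\end{equation}
Dividing $H$ by $s$ shows that this is a limit of high gain and weak noise: the coupling becomes one, the gain $\Phi(sx)$, and the variance $1/(\beta s)$.
All asymptotic statements refer to \eqref{eq:limit}.
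We work directly with first-passage times and need no hypothesis on the Fokker-Planck spectrum.

\paragraph*{The escape time ---}
Throughout, $\Phi$ is Lipschitz and strictly increasing from $-1$ to $1$, and the rate measured from its floor, $\phi=1+\Phi$, is integrable at $-\infty$.
We start from $H=0$ and $-1\le R\le-1+1/s$, a range which for large $s$ contains the lowest fixed point.
The escape time $T$ is the first time at which $R$ reaches a fixed level $r\in[0,1)$.
Define
\begin{equation}
\Psi(x)=\int_{-\infty}^x\phi(u)\,du,\qquad
F(\tau)=\tau\int_{-\infty}^{\infty}e^{\beta[x-\tau\Psi(x)]}dx,\qquad
T_0=\frac{2\sqrt\pi}{\sigma}\,e^{s^2/\sigma^2}.
\label{eq:F}
\end{equation}
Note that $F(\tau)$ is finite exactly when $\tau>1/2$.

\begin{theorem}\label{th:main}
In the limit \eqref{eq:limit} the following hold.

(a) For $\tau>1/2$, $\MeanT/T_0\to F(\tau)$ locally uniformly, and $T/\MeanT$ converges in law to a unit exponential variable.

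(b) For $0<\tau\le1/2$,
\begin{equation}
\frac{\sigma^2}{s^2}\log\MeanT\to\Sigma(\tau)=1+\frac1{2\tau}\int_{\tau/(1-\tau)}^1\frac{[(1-\tau)h-\tau]^2}{1+h}\,dh .
\label{eq:Sigma}
\end{equation}
\end{theorem}

For $\Phi=\tanh$ we have $\Psi(x)=\log(1+e^{2x})$, and (a) gives an Euler Beta function:
\begin{equation}
\MeanT\sim\frac{\sqrt\pi}{\sigma}\,\tau\,B\big(\nu,(2\tau-1)\nu\big)\,e^{s^2/\sigma^2},\qquad \nu=s/\sigma^2 .
\label{eq:tanh}
\end{equation}

To see the mechanism, put $Y=s(1+R)\ge0$. Then
\begin{equation}
\dot Y=s\phi(X)-Y,\qquad X=Y+H-s,
\label{eq:Y}
\end{equation}
and the variable $X$ of Ref.~\cite{VM} obeys
\[
dX=\Big[s\phi(X)-\frac{X+s}{\tau}+\Big(\frac1\tau-1\Big)Y\Big]dt+\frac{\sigma}{\sqrt\tau}\,dW .
\]
The term in $Y$ vanishes at $\tau=1$.
For any $\tau>1/2$, the fate of an escape attempt is decided while $Y\ll s$, when this term is small compared with the others.
Dropping it suggests \eqref{eq:F}.
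For $\tau<1/2$ the input decays faster than the feedback builds up, so the noise has to keep pushing and the barrier rises.

The proof uses the cycle decomposition of Freidlin and Wentzell \cite{FW} and the Brownian description of high Gaussian excursions due to Pickands \cite{Pickands}.
The term in $Y$ is controlled by a supermartingale.

\paragraph*{Counting the attempts ---}
In view of the application to networks we prove (a) in a slightly wider setting.
In this section $\phi$ may saturate at any finite $b>1$, and $T$ is the time at which the solution of \eqref{eq:Y} reaches $ys$, for fixed $0<y<b$.
The condition $\tau>1/2$ becomes $b\tau>1$.
We write
\[
I_M(\tau)=\int_{-\infty}^Me^{\beta[x-\tau\Psi(x)]}dx,\qquad\text{so that}\quad F(\tau)=\tau I_\infty(\tau).
\]
We use three classical properties of the OU process, at levels $h$ of order $s$.

(O1) From $h\in(0,h')$ it reaches $h'$ before $0$ with probability $\Theta(h)/\Theta(h')$, where $\Theta(h)=\int_0^he^{u^2/\sigma^2}du\sim(\sigma^2/2h)e^{h^2/\sigma^2}$.

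(O2) The passage time from $0$ to $h$ has mean asymptotic to $\tau\sqrt\pi(\sigma/h)e^{h^2/\sigma^2}$, and second moment asymptotic to twice the squared mean \cite{NRS}.
The return time from $h\le s$ to $0$ exceeds $t$ with probability at most $Cse^{-t/\tau}$.

(O3) Started at $0$, it exceeds $us$ in a given time window of length $\ell$ with probability at most $(1+\ell/\tau)e^{-u^2\beta s/2+o(s)}$, for fixed $u>0$ \cite{Lifshits}.

Fix $0<\epsilon<\min(y,1/6)$ and set
\[
\delta=\epsilon^2,\qquad \kappa=\frac{1+\epsilon}{(1-3\epsilon)^2},\qquad h_1=(1-\delta)s,\qquad \Lambda=e^{(h_1^2-s^2)/\sigma^2}.
\]
Thus $e^{-\beta\delta s}\le\Lambda\le e^{-\beta\delta s/2}$.
A \emph{cycle} is a passage of $H$ from $0$ to $h_1$ followed by its return to $0$.
The durations of the cycles are independent and identically distributed.
By (O2) they have mean
\begin{equation}
\mu\sim\frac{\tau T_0\Lambda}{\beta(1-\delta)}
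\label{eq:mu}
\end{equation}
and second moment $O(\mu^2)$, uniformly in $\tau$.

\begin{lemma}\label{lem:up}
Fix $M>0$ and $\tau_0>0$. If a cycle starts with $Y<\epsilon s$, the probability that $Y$ reaches $\epsilon s$ during it is at most
\[
p_+=(1+o(1))\,\frac{e^{4\delta}\Lambda}{\beta I_M(\kappa\tau)},
\]
uniformly in $\tau\ge\tau_0$ and in the initial value of $Y$.
\end{lemma}

Since $\beta I_M\le e^{\beta M}$, events of probability $o(\Lambda)$ can be discarded.
Let $\omega_s=s\phi(1-\delta s)+1/s$.
This tends to zero because $|x|\phi(x)\le2\Psi(x/2)$ for $x<0$.
We split the cycle into three stages.

\emph{Reset.}
By (O3), except with probability $e^{-\beta s/8+o(s)}=o(\Lambda)$, we have $H\le s/2$ during the first $s$ time units.
During this time $\dot Y\le\omega_s-Y$, which brings $Y$ below $2\omega_s$.
The same inequality holds whenever $H\le h_1$ and $Y\le1$.
Hence $Y$ stays below $2\omega_s$ until $H$ reaches $h_1$.

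\emph{Attempt.}
From that moment, and until $H=(1-3\epsilon)s$ or $Y=\epsilon s$, consider
\[
Z=\frac{H^2-s^2}{2s}+(1+\epsilon)Y\ \ge\ X+\epsilon Y .
\]
By Ito's formula its drift $D_1$ and its variance per unit time $D_2$ are
\[
D_1=\frac1\tau\Big(\frac1\beta-\frac{H^2}{s}\Big)+(1+\epsilon)[s\phi(X)-Y],\qquad D_2=\frac{2H^2}{\beta s\tau}.
\]
Since $\phi(X)\le\phi(Z)$ and $H\ge(1-3\epsilon)s\ge s/2$,
\[
2D_1/D_2\le-(\beta-4/s)+\beta\kappa\tau\,\phi(Z).
\]
Therefore $S(Z)$ is a positive supermartingale, where
\[
S(z)=\int_{-\infty}^z e^{(\beta-4/s)x-\beta\kappa\tau\Psi(x)}dx .
\]
Its initial value is at most $(1+o(1))e^{4\delta}\Lambda/\beta$.
When $Y$ first reaches $\epsilon s$ we have $\dot Y\ge0$, and so
\begin{equation}
X\ge\phi^{-1}(\epsilon).
\label{eq:Xlow}
\end{equation}
At that time $Z\ge\phi^{-1}(\epsilon)+\epsilon^2s\ge M$ for large $s$.
As $S(M)\ge e^{-4M/s}I_M(\kappa\tau)$, the maximal inequality bounds the probability of this outcome by $p_+$.

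\emph{Return.}
Suppose instead that $H$ falls to $(1-3\epsilon)s$ first.
By \eqref{eq:Xlow}, $Y$ can reach $\epsilon s$ later in the cycle only if $H$ climbs back to $(1-2\epsilon)s$ before hitting $0$.
By (O1) this has probability $O(e^{-\beta s(\epsilon-5\epsilon^2/2)})=o(\Lambda)$. $\blacksquare$

\begin{lemma}\label{lem:low}
Let $\tau$ converge to a finite limit larger than $1/b$. Whatever the value of $Y\ge0$ at the start of a cycle, the probability that $Y\ge ys$ at some time during it is at least
\[
p_-=(1-o(1))\,\frac{\Lambda}{\beta(1-\delta)I_\infty(\tau)} .
\]
\end{lemma}

Fix $L>0$. By (O1), the cycle reaches $H=s-L$ with probability asymptotic to $\Lambda e^{\beta L}/(1-\delta)$.
Solutions of \eqref{eq:Y} with the same input are ordered, so we may replace $Y$ by $0$ at that moment.
In the fast time $u=st/\tau$, with $\hat H=H-s$,
\[
d\hat H=-(1+\hat H/s)\,du+\sqrt{2/\beta}\,dW,\qquad dY=\tau[\phi(Y+\hat H)-Y/s]\,du .
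\]
By Gronwall's inequality the terms in $1/s$ are negligible on bounded intervals of $u$.
Thus $X=Y+\hat H$ converges to the diffusion
\[
dX=[\tau\phi(X)-1]\,du+\sqrt{2/\beta}\,dW,\qquad X(0)=-L .
\]
Its scale function is $x\mapsto I_x(\tau)$, so it tends to $+\infty$ with probability $I_{-L}/I_\infty$.
Consequently, for any $M>0$, the original process reaches $X=M$ by the fast time $U$, with $H$ staying positive, with probability at least $I_{-L}/I_\infty$ minus an error that vanishes as $s\to\infty$ and then $U\to\infty$.
At the hitting time, $Y$ and $|H-s|$ are bounded by a constant depending on $M$ and $U$.

We now show that such an attempt is completed.
Choose $b'<b$ larger than $y$, than $1$ and than the limit of $1/\tau$.
Define $t_1$ by $b'(1-e^{-t_1})=y$.
Since $1-e^{-t/\tau}\le\max(1,1/\tau)(1-e^{-t})$, there is $0<c<1/t_1$ such that
\[
b'(1-e^{-t})-(1-e^{-t/\tau})\ge2ct\qquad\text{on }[0,t_1].
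\]
Take $M$ so large that $\phi(M/4)\ge b'$, and restart the ordinary clock at the hitting time.
Then $H(t)=e^{-t/\tau}[H(0)+\mathcal M_t]$, where the martingale $\mathcal M$ has quadratic variation at most $Cst$ on $[0,t_1]$ and $C$ does not depend on $M$.
By the exponential martingale inequality, $\mathcal M_t\ge-M/2-cst$ throughout $[0,t_1]$ with probability at least $1-e^{-cM/C}$.

On this event $H$ stays positive, so the cycle does not end.
As long as $X\ge M/4$ we have $Y(t)\ge Y(0)e^{-t}+b's(1-e^{-t})$. For large $s$ this gives
\[
X(t)\ge M-O(t)+2cst-M/2-cst\ge M/2 .
\]
So $X$ never falls to $M/4$, and $Y(t_1)\ge ys$.
Finally let $M\to\infty$ and then $L\to\infty$, using $e^{\beta L}I_{-L}\to1/\beta$. $\blacksquare$

We can now prove Theorem~\ref{th:main}(a).
By the strong Markov property, the index $n_T$ of the cycle containing $T$ satisfies
\[
(1-p_+)^n\le P(n_T>n)\le(1-p_-)^n .
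\]
By Chebyshev's inequality, the first $n$ cycles last $(1+o(1))n\mu$ in probability whenever $n\to\infty$. Hence
\[
\liminf P(T>t\mu/p_+)\ge e^{-t},\qquad \limsup P(T>t\mu/p_-)\le e^{-t}.
\]
The first bound uses only Lemma~\ref{lem:up}. With Fatou's lemma and \eqref{eq:mu} it gives
\begin{equation}
\MeanT\ge(e^{-4\delta}-o(1))\,T_0\,\tau I_M(\kappa\tau)
\label{eq:lower}
\end{equation}
along every sequence of $\tau\ge\tau_0$ for which $p_+\to0$.
Wald's identity gives $\MeanT\le\mu/p_-\sim T_0F(\tau)$.
The upper and lower bounds, for both the mean and the law, agree as $\epsilon\to0$ and $M\to\infty$.
The convergence is locally uniform because $\tau$ was allowed to vary with $s$. $\blacksquare$

\paragraph*{Below $\tau=1/2$ ---}
We return to $b=2$ and $y=1+r$, and prove Theorem~\ref{th:main}(b).
Let $a=1/\tau\ge2$ and $h_c=1/(a-1)$, and define $t_*\geq0$ by $2e^{-t_*}-1=h_c$.
The optimal input, in units of $s$, will be
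\[
h_*(t)=\begin{cases}e^{at},&t\le0,\\ 2e^{-t}-1,&0\le t\le t_*,\\ h_ce^{-a(t-t_*)},&t\ge t_*.\end{cases}
\]
The norm $\|h\|^2=(2a)^{-1}\int_{\mathbb R}(\dot h+ah)^2dt$ on $H^1(\mathbb R)$ has reproducing kernel $e^{-a|t-u|}$.
On bounded time windows, the stationary version of $H/s$ obeys a large deviation principle in the uniform norm with speed $s^2/\sigma^2$.
Its rate is the least value of $\|h\|^2$ among the extensions of a path \cite{FW,Lifshits}.

Direct integration gives $\|h_*\|^2=\Sigma$.
The measure $q=(a^2h_*-\ddot h_*)/2a$ is positive: it consists of an atom $(a+2)/2a$ at $0$ and the density $[(a^2-1)h_*-1]/2a$ on $(0,t_*)$.
Since $h_*(t)=\int e^{-a|t-u|}q(du)$,
\begin{equation}
\Sigma=\int h_*\,dq=\iint e^{-a|u-v|}q(du)\,q(dv).
\label{eq:dual}
\end{equation}

\emph{Lower bound.}
For $\tau=1/2$ it follows from \eqref{eq:lower}, so let $\tau<1/2$.
Fix a small $\eta>0$ and put $y_u=2(1-e^{-u})$, so that $1-y_u=h_*(u)$ on $[0,t_*]$.
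Let $t_1\le T$ be the first time at which $Y=y_{t_*}s$, and $t_0$ the last earlier time at which $Y=y_\eta s$.
For $2\eta\le u\le t_*$ let $t(u)$ be the first time after $t_0$ at which $Y=y_us$.
For $0\le u<2\eta$ set $t(u)=t(2\eta)$.

From $\dot Y\le2s-Y$ we get $|t(u)-t(v)|\ge|u-v|-2\eta$.
At each $t(u)$ we have $\dot Y\ge0$, hence $X\ge\phi^{-1}(y_\eta)$.
So for large $s$, every $h$ within distance $\eta$ of $H/s$ on $[t_0,t_1]$ satisfies $h(t(u))\ge h_*(u)-6\eta$.
The Cauchy-Schwarz inequality and \eqref{eq:dual} give
\[
\Sigma-O(\eta)\le\int h(t(u))\,q(du)\le\|h\|\Big[\iint e^{-a|t(u)-t(v)|}q(du)q(dv)\Big]^{1/2}\le\|h\|\,e^{a\eta}\sqrt\Sigma .
\]
Therefore $\|h\|^2>\Sigma-C\eta$, with $C$ depending only on $\tau$.

Long passages are also costly.
On $[t_0,t_1]$ we have $\dot Y\le1-Y$ whenever $H\le h_cs/2$, and yet $Y\ge y_\eta s$.
Thus $H$ exceeds $h_cs/2$ somewhere in every subinterval of a fixed length depending on $\eta$.
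By the Sobolev inequality, each such subinterval contributes a fixed positive amount to $\|h\|^2=(2a)^{-1}\int(\dot h^2+a^2h^2)dt$, if $h$ is within $\eta<h_c/4$ of $H/s$ there.
Hence there is $\ell=\ell(\eta)$ such that, if $t_1-t_0>\ell$, every $h$ within $\eta$ of $H/s$ on $[t_1-\ell,t_1]$ has $\|h\|^2>\Sigma$.

In both cases there is an integer $0\le n\le T$ such that, on $[n,n+\ell+1]$, the path $H/s$ is at distance at least $\eta$ from the ball $\|h\|^2\le\Sigma-C\eta$.
For each $n$ this has probability at most $\exp[-(\Sigma-C\eta-o(1))s^2/\sigma^2]$.
The bound is uniform in $n$, because $H$ becomes stationary on adding an independent term that is smaller than $\eta s/2$ with probability at least $1/2$.
A union bound over $n$, followed by $\eta\to0$, proves the lower bound in \eqref{eq:Sigma}.

\emph{Upper bound.}
Choose $t_2$ with $2(1-e^{-t_2})>y$, and $\theta>0$.
The path $g(t)=(1+\theta)[h_*(t-\ell)-e^{-a(t+\ell)}]$ starts at $0$, and its action $(2a)^{-1}\int_0^\infty(\dot g+ag)^2dt$ is at most $(1+\theta)^2\Sigma$.
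For large $\ell$ there is $\eta>0$ with $g(\ell+t)\ge h_*(t)+2\eta$ on $[0,t_2]$.
Moreover $h_*(t)\ge2e^{-t}-1$ for all $t\ge0$, since $\dot h_*+h_*+1\ge0$ there.
So, starting from $H=0$, with probability at least $\exp[-((1+\theta)^2\Sigma+o(1))s^2/\sigma^2]$ we have
\[
H(\ell+t)\ge(2e^{-t}-1+\eta)s\qquad\text{on }[0,t_2].
\]
On this event $b's(1-e^{-t})$ is a subsolution of \eqref{eq:Y} for any fixed $b'\in(2-\eta/2,2)$ and large $s$, because its total current is at least $\eta s/2$.
With $b'$ close to $2$, escape follows.
Repeat this trial each time $H$ has returned to $0$ after the previous one.
The mean duration of a trial does not depend on $s$, so Wald's identity and $\theta\to0$ complete the proof. $\blacksquare$

As $\tau\to0$, $\tau\Sigma(\tau)\to(\log2-1/2)/2\approx0.097$.
The white-noise reduction in Ref.~\cite{VM} would give $1$ for this constant when $\Phi=\tanh$, so it does not hold in the present limit.

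To locate global minima we also need a bound that is uniform as $\tau\to0$.

\begin{lemma}\label{lem:fast}
There is $\tau_0>0$ such that $\inf_{\tau\le\tau_0}\MeanT/T_0\to\infty$.
\end{lemma}

Before $Y$ first reaches $s/2$, we have $\dot Y\le1-Y+2s\,\mathbf 1\{H>s/4\}$.
Integrate this over the last unit of time before the hit, or from time $0$ if the hit comes earlier.
It follows that $H>s/4$ for a total time at least $1/8$.
Hence $\int_n^{n+2}H^2dt\ge s^2/128$ for some integer $0\le n\le T$.

The covariance operator of $H$ on such a window has norm at most $\sigma^2\tau$ and trace at most $\sigma^2$.
Diagonalizing it gives $\langle\exp(\int_n^{n+2}H^2dt/4\sigma^2\tau)\rangle\le e^{1/2\tau}$.
So the event has probability at most $\exp[-(s^2/512\sigma^2-1/2)/\tau]$ for each $n$.
For $\tau\le1/2048$ and large $s$ this is at most $e^{-2s^2/\sigma^2}$, and a union bound concludes. $\blacksquare$

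\paragraph*{The optimal correlation time ---}
At fixed large $s$, $\MeanT$ is lower semicontinuous in $\tau$.
Indeed, on writing $H(t)=\tilde H(t/\tau)$ the paths depend continuously on $\tau$, and Fatou's lemma applies to the hitting time of a closed set.
Also $\MeanT\to\infty$ as $\tau\to\infty$, since $H$ must first reach $s/2$.
By Lemma~\ref{lem:fast} a global minimizer therefore exists. Let $\tau_s^*$ be any one of them.

\begin{theorem}\label{th:opt}
In the limit \eqref{eq:limit} the following hold.

(a) $F'<0$ on $(1/2,1]$, and $\liminf\tau^*_s>1$.

(b) Let $\phi$ be log-concave, and let $\lambda\in(0,\infty]$ be the slope of $\log\phi$ at $-\infty$.
If $\beta<\lambda$, then $F$ decreases strictly up to a point $\tau^*$ and increases strictly after it, and $\tau_s^*\to\tau^*$.
If $\beta\ge\lambda$, then $F$ is strictly decreasing on $(1/2,\infty)$ and $\tau_s^*\to\infty$.

(c) Let $\Phi=\tanh$ and $\nu=s/\sigma^2$. If $\nu<1$, then $\tau_s^*$ converges to the minimizer of $\tau B(\nu,(2\tau-1)\nu)$.
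If $\nu=1$, then $\tau_s^*\to\infty$.
If $\nu>1$, then $\tau_s^*/s$ and $\min_\tau\MeanT/(T_0s^{1-\nu})$ stay between two positive constants.
\end{theorem}

By \eqref{eq:lower}, $\liminf\MeanT/T_0\ge F(\tau)$ along any sequence of correlation times converging to $\tau\in(0,\infty)$, also when $F(\tau)=\infty$.
Together with Theorem~\ref{th:main}(a) and Lemma~\ref{lem:fast}, this shows that every finite limit point of $\tau^*_s$ minimizes $F$.

For (a), substitute $v=\Psi(x)$ in \eqref{eq:F} and integrate by parts:
\begin{equation}
F(\tau)=\tau^2\int_0^\infty e^{-\beta\tau v}\,G(v)\,dv,\qquad G(v)=e^{\beta\Psi^{-1}(v)} .
\label{eq:Laplace}
\end{equation}
The function $\tilde G(v)=e^{-\beta v/2}G(v)$ vanishes at $0$ and is strictly increasing, because $(\log G)'=\beta/\phi>\beta/2$.
Another integration by parts gives
\[
F(\tau)=\frac{2\tau^2}{\beta(2\tau-1)}\int_0^\infty e^{-\beta(\tau-1/2)v}\,d\tilde G(v).
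\]
The first factor has nonpositive derivative on $(1/2,1]$, and the integral has negative derivative. This proves (a).

For (b), define $Q$ by $Q(\Psi(x))=e^{\beta x}/\phi(x)$. For every constant $c$,
\[
\beta F(\tau)-c=\beta\tau\int_0^\infty e^{-\beta\tau v}[Q(v)-c]\,dv=\int_0^\infty e^{-w}\Big[Q\Big(\frac{w}{\beta\tau}\Big)-c\Big]dw .
\]
The function $\beta x-\log\phi(x)$ is convex, with slope $\beta-\lambda$ at $-\infty$.
If $\beta\ge\lambda$, then $Q$ is nondecreasing and not constant.
So $F$ is strictly decreasing, and $\tau^*_s$ has no finite limit point.

If $\beta<\lambda$, then $Q(0+)=\infty$, so $F$ diverges at both ends of $(1/2,\infty)$.
By convexity, $Q-c$ changes sign at most twice.
Descartes' rule for Laplace transforms states that the transform has no more real zeros than the function has sign changes \cite{PS}.
Hence $F$ takes each value at most twice, which forces the stated shape.

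It remains to show that $\tau_s^*$ is bounded in this case.
We claim that if $\phi(x)\le Ce^{\alpha x}$ for some $\alpha>0$, then for large $s$
\begin{equation}
\MeanT\ge c\,T_0\,\tau\,\min(\tau,s)^{-\beta/\alpha}\qquad\text{for all }\tau\ge1 .
\label{eq:slow}
\end{equation}
For $\tau\le s$, restricting the integral to $x\le-\alpha^{-1}\log\tau$ gives $I_M(\kappa\tau)\ge c\tau^{-\beta/\alpha}$.
Thus $p_+\to0$ and \eqref{eq:lower} applies.
For $\tau\ge s$, note that $Y\le1$ until $H$ reaches $s-\alpha^{-1}\log s-C'$, for a suitable constant $C'$, and use (O2).
This proves \eqref{eq:slow}, and taking $\alpha\in(\beta,\lambda)$ proves (b).

For (c), $\phi(x)=2/(1+e^{-2x})$ is log-concave with $\lambda=2$, and $\beta=2\nu$. So only $\nu>1$ needs an argument.
With $\alpha=2$, \eqref{eq:slow} reads
\[
\MeanT\ge c\,T_0s^{1-\nu}\max\{\tau/s,\,(s/\tau)^{\nu-1}\} .
\]
It therefore suffices to show that $\MeanT=O(T_0s^{1-\nu})$ at $\tau=s$.
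Use cycles with upper level $h_2=s-\frac12\log s+1$, whose mean duration is of this order by (O2).
While $H\ge h_2-1$,
\[
\dot Y\ge\frac{2se^{2Y}}{s+e^{2Y}}-Y .
\]
The right side is at least $\frac12\min(e^{2Y},s)$ for $Y\le s/2$, and at least $(2-y-o(1))s$ for $s/2\le Y\le ys$.
Escape thus takes a time bounded independently of $s$.
At $\tau=s$, the process $H-h_2$ started at $0$ converges to a Brownian motion with drift $-1$ and variance $1/\nu$ per unit time.
It therefore stays above $-1$ for the required time with probability bounded below, and Wald's identity concludes. $\blacksquare$

Part (a) confirms, in the limit \eqref{eq:limit}, the position of the optimum proposed in Ref.~\cite{VM}, without the assumption of uniqueness.
That assumption is false in general, even for odd gains that are concave on the positive axis.

\begin{theorem}\label{th:many}
(a) For $\Phi(x)=x/\sqrt{1+x^2}$ and any sufficiently small $\beta$, the function $\tau\mapsto\MeanT$ has at least two local minima for all large $s$.

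(b) There is an odd analytic gain, concave on $[0,\infty)$, such that for every $\beta$ the number of local minima of $\tau\mapsto\MeanT$ tends to infinity with $s$.
\end{theorem}

Suppose that $F$ is smaller at an interior point of a compact interval in $(1/2,\infty)$ than at both ends.
Then Theorem~\ref{th:main}(a) and lower semicontinuity give a local minimum of $\MeanT$ inside it for large $s$.
To find such intervals we use two bounds, valid for any $x_0$:
\begin{equation}
F\Big(\frac{2}{\phi(x_0)}\Big)\le\frac{4e^{\beta x_0}}{\beta\phi(x_0)},\qquad
F\Big(\frac1{\Psi(x_0)}\Big)\ge\frac{e^{\beta(x_0-1)}}{\beta\Psi(x_0)} .
\label{eq:tails}
\end{equation}
The first follows from $\Psi(x)\ge\phi(x_0)(x-x_0)_+$, and the second from $\Psi(x)\le\Psi(x_0)$ for $x\le x_0$.

In case (a), $\Psi(x)=x+\sqrt{1+x^2}\ge2x_+$.
Rescaling $x$ by $\beta$ and using dominated convergence, $\beta F(\tau)\to2\tau^2/(2\tau-1)$ as $\beta\to0$.
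For small $\beta$ we thus have $F(1)<\min\{F(3/4),F(2)\}$, which gives one minimum in $(3/4,2)$.
Since $\phi$ has an algebraic tail, the first bound in \eqref{eq:tails} shows that $F(\tau)<F(2)$ for some $\tau>2$.
As $\MeanT\to\infty$ for $\tau\to\infty$ at fixed $s$, there is a second minimum in $(2,\infty)$.

For (b), mix sigmoids of very different widths:
\[
\Phi(x)=\sum_{k\ge1}w_k\,\mathrm{erf}(x/\ell_k),\qquad \ell_1=2,\quad\ell_{k+1}=\ell_k^8,\quad w_k\propto e^{-\sqrt{\ell_k}},\quad\sum_kw_k=1 .
\]
This gain satisfies our standing assumptions and has the stated shape.
The $k$th term gives $\phi(-\ell_k)\ge ce^{-\sqrt{\ell_k}}$.
Splitting the sum after the $k$th term gives
\[
\Psi(-\ell_k^3)\le\ell_ke^{-\ell_k^4}+\sum_{j>k}w_j\ell_j\le C\ell_k^8e^{-\ell_k^4}.
\]
By \eqref{eq:tails}, $\liminf F=0$ and $\limsup F=\infty$ as $\tau\to\infty$.
There are therefore infinitely many disjoint intervals of the required kind. $\blacksquare$

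\paragraph*{Recovering the gain function ---}
At $\tau=1$ the prefactor is a single number.
Varying the correlation time turns it into a transform of the whole gain.

\begin{theorem}
Given $\beta$, the values of $\lim\MeanT/T_0$ on any open interval of correlation times in $(1/2,\infty)$ determine $\Phi$.
If they are known only up to a constant factor, they determine $\Phi$ up to a translation.
\end{theorem}

By \eqref{eq:Laplace}, $F(\tau)/\tau^2$ is the Laplace transform of the continuous function $G$, evaluated at $\beta\tau$.
Its values on an interval determine $G$, hence $\Psi^{-1}=\beta^{-1}\log G$ and $\Phi=\Psi'-1$.
Multiplying $G$ by a constant adds a constant to $\Psi^{-1}$. $\blacksquare$

\paragraph*{Networks of bistable units ---}
Consider now a fixed number $N$ of self-coupled populations \cite{Stern},
\[
\dot R_i=\Phi\Big(s\sum_jJ_{ij}R_j+H_i\Big)-R_i,\qquad J_{ii}=1,\quad\sum_{j\ne i}|J_{ij}|<1 ,
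\]
where $\Phi$ is odd and the $H_i$ are independent copies of $H$.
The couplings may have either sign and need not be symmetric.
Start from a pattern $R=\xi\in\{-1,1\}^N$, and let $T_\xi$ be the first time at which some $R_i$ vanishes.
Define the margins $m_i=\xi_i\sum_jJ_{ij}\xi_j\in(0,2)$ and the rates $k_i$ by
\begin{equation}
\frac1{k_i}=\frac{2\sqrt\pi}{\sigma}\,e^{m_i^2s^2/\sigma^2}\,\tau\int_{-\infty}^\infty e^{\beta[m_ix-\tau\Psi(x)]}dx,\qquad k=\sum_ik_i .
\label{eq:rates}
\end{equation}

\begin{theorem}\label{th:net}
Let $2\tau>\max_im_i$, which always holds if $\tau\ge1$.
In the limit \eqref{eq:limit}, $kT_\xi$ converges in law to a unit exponential variable, and unit $i$ is the one that switches with probability $k_i/k+o(1)$.
\end{theorem}

Put $Y_i=s(1-\xi_iR_i)$ and rename $-\xi_iH_i$ as $H_i$. Then $\dot Y_i=s\phi(X_i)-Y_i$ with
\[
X_i=Y_i+H_i-m_is+\sum_{j\ne i}\xi_i\xi_jJ_{ij}Y_j .
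\]
Let $3\gamma=1-\max_i\sum_{j\ne i}|J_{ij}|$.
Then $m_i\ge3\gamma$, and $X_i\le Y_i+H_i-3\gamma s$ whatever the state of the other units.
For small $\eta>0$ we compare the network with the uncoupled units
\[
\dot Y_i^\pm=s\phi(Y_i^\pm+H_i-m_is\pm3\eta)-Y_i^\pm,\qquad Y_i^\pm(0)=0 .
\]
Each is of the form \eqref{eq:Y}, with $s$, $\beta$ and $\phi$ replaced by $m_is$, $m_i\beta$ and $\phi(\cdot\pm3\eta)/m_i$. In particular $b=2/m_i$.
Let $T_i^+$ be the time at which $Y_i^+$ reaches $\epsilon m_is$, and $T_i^-\ge T_i^+$ the time at which $Y_i^-$ reaches $3s/2$.
By the general form of Theorem~\ref{th:main}(a), the independent variables $k_iT_i^+$ are asymptotically exponential with means $e^{-3m_i\beta\eta}$.

Call unit $i$ \emph{busy} on $[t,t+2s^2]$ whenever $H_i(t)\ge(1-\delta)m_is$. Fix $A>0$.
We claim that the following hold with probability tending to one, as $s\to\infty$ and then $\epsilon,\eta\to0$.

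(i) Up to time $T_i^+$, $Y_i^+\le\eta/2$ whenever $i$ is not busy.

(ii) Unit $i$ is busy throughout $[T_i^+,T_i^-]$, and $T_i^--T_i^+\le s^2$.

(iii) Up to time $A/k$, while one unit is busy, every other unit $i$ is not busy and has $H_i\le\gamma s$.

Let $p_+$ refer to $Y_i^+$ and $p_-$ to $Y_i^-$.
The mean number of cycles up to $T_i^+$ lies between $1/p_+$ and $1/p_-$.
In each cycle, a failed reset or a return to $0$ lasting longer than $s^2$ has probability $o(\Lambda)$.
So with high probability neither occurs in these cycles. This gives (i), and places $T_i^+$ after the visit of its cycle to the upper level.
Each of these cycles contains $T_i^-$ with conditional probability at least $p_-$.
Thus $T_i^+$ and $T_i^-$ share a cycle with probability at least $p_-/p_+$.
This ratio is close to one for small $\epsilon,\eta$ and large $M$, which gives (ii).

If (iii) fails, then for some $i\ne j$ the events $H_j\ge(1-\delta)m_js$ and $H_i\ge\gamma s$ occur within a time $2s^2$ of each other.
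By (O3), independence and $k\ge k_j$, the probability that this happens before $A/k$ is at most $\exp[(2\delta m_j^2-\gamma^2)\beta s/2+o(s)]$.
It vanishes when $8\delta<\gamma^2$. The claim is proved.

Let $i_0$ minimize $T_i^+$. Assume (i)--(iii) and $T_{i_0}^-\le A/k$; the latter has probability close to one for large $A$.
By (ii) and (iii), $T_j^+>T_{i_0}^-$ for all $j\ne i_0$.
We show that on $[0,T_{i_0}^-]$
\begin{equation}
Y_i^--\eta<Y_i<Y_i^++\eta\qquad\text{for all }i .
\label{eq:sandwich}
\end{equation}
Consider a first time of equality, for unit $i$.
If no other unit is busy, the interaction term in $X_i$ has modulus at most $2\eta$ by (i).
Then $\dot Y_i-\dot Y_i^+\le-\eta$ at the upper boundary and $\dot Y_i-\dot Y_i^-\ge\eta$ at the lower one, so neither can be reached.
If another unit is busy, then $Y_i^\pm\le\eta/2$ and $H_i\le\gamma s$.
The lower boundary is then negative, while $Y_i\ge0$.
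At the upper one $\dot Y_i-\dot Y_i^+\le s\phi(-\gamma s)-\eta<0$.
This proves \eqref{eq:sandwich}.

Consequently $i_0$ is the unit that switches, and $0\le T_\xi-\min_iT_i^+\le s^2=o(1/k)$.
The theorem follows from the law of a minimum of independent exponential variables, on letting $\epsilon,\eta\to0$ and $A\to\infty$. $\blacksquare$

The matched case has a special role here too.
Switching unit $i$ replaces $m_i$ by $2-m_i$.
Since $\Psi(x)-\Psi(-x)=2x$, at $\tau=1$ this leaves the integral in \eqref{eq:rates} unchanged.
For symmetric $J$ and $\tau=1$ the rates \eqref{eq:rates}, prefactors included, therefore satisfy detailed balance with the Ising weights $\exp[(s^2/\sigma^2)\sum_{i\ne j}J_{ij}\xi_i\xi_j]$.

\paragraph*{Conclusions ---}
In the limit \eqref{eq:limit}, the solvability found by Vinci and Mattia at $\tau=1$ extends to the whole range $\tau>1/2$.
There the leading exponent does not depend on $\tau$ or on the gain, and the prefactor is a Laplace transform that encodes the gain completely.
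This is why sigmoids of similar appearance can have one resonance or many, and why the optimal time for the hyperbolic tangent changes scale at $\sigma^2=s$.

Our results are asymptotic and come without error rates.
In particular, Theorem~\ref{th:opt}(b) proves uniqueness for the limiting curve and convergence of the global minimizers.
It does not decide whether $\MeanT$ has a single local minimum at a fixed finite $s$.
That question, and the prefactor for $\tau\le1/2$, remain open.

\end{document}
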